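# The Cost of Causal Discovery in Time Series Given a Summary Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary causal graph (SCG) records which time series act on which, but not at which lags. It is known that the SCG tells in advance which instantaneous edges causal discovery is certain to orient. We show that it also tells how many conditional independence tests discovery will need. Call two series twins if both have self-loops and they have the same parents. Let $\Phi$ count the edges of the SCG, with weight $2^{k-1}$ on each edge pointing into a class of $k$ twins. For maximal lag $\gamma\ge2$ and tests on the law of the present given the past, the optimal worst-case number of tests is, for every SCG, $\gamma\Phi$ plus a term bounded independently of $\gamma$. This term is at most $4\Phi$ when every series has a self-loop. Even with arbitrary tests, discovery is polynomial exactly when twin classes have logarithmic size. If every series has a self-loop and every edge is certain to be oriented, then $\gamma+2$ tests per SCG edge suffice, however dense or cyclic the SCG is.

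## 1 Introduction

In epidemiology, climate science and system monitoring, experts can often say which time series influence one another. They can rarely give the lags, or say which influences act within one sampling step. Their knowledge is a summary causal graph (SCG) (Assaad et al., 2024). The finer full-time directed acyclic graph (FT-DAG) is then learned from data, typically by a temporal version (tPC) of the PC algorithm (Spirtes et al., 2000; Runge, 2020), which may run exponentially many conditional independence tests.

Because this step is expensive, Loranchet and Assaad (2026) asked what it is guaranteed to deliver, and characterized from the SCG alone the edges that it will always orient. We ask about the expense itself: *can the number of tests that discovery requires be read from the SCG?*

The best general bounds do not answer this. For a DAG on $p$ nodes, Mokhtarian et al. (2021) use $O(p^2+p\Delta^22^\Delta)$ tests, where $\Delta$ is the maximal in-degree. Shiragur et al. (2024) use $O(p^5)$ tests when the DAG is alone in its Markov equivalence class. Franquesa Monés et al. (2026) use $p^{O(s)}$ tests, against a lower bound of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the unknown essential graph. Ruiz de Vargas et al. (2026) save tests in PC by using a known cluster graph, which has to be acyclic.

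We give a formula in the SCG, with upper and lower bounds whose leading constants agree as the maximal lag grows. The only source of exponential cost turns out to be the configuration that obstructs orientability, and it costs a power of $2$ rather than a power of $p$. When it is absent and every series has a self-loop, the number of tests is linear in the number of SCG edges.

Section 2 sets up the problem. Section 3 proves the bounds, Section 4 draws consequences for discovery algorithms, and Section 5 discusses limitations.

## 2 Background

We observe $n$ series at times $t_0,\dots,t$, generated by a structural causal model with an unknown FT-DAG $\mathcal G$. Edges never point backward in time and may be instantaneous. Their lags are at most a known $\gamma$, with $1\le\gamma\le t-t_0$. We work under the assumptions of Loranchet and Assaad (2026), in the following form.

**Assumption 1 (Causal sufficiency).** There is no hidden common cause, so the distribution is Markov to $\mathcal G$.

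**Assumption 2 (Faithfulness).** Every conditional independence is a d-separation in $\mathcal G$.

**Assumption 3 (Stationarity).** Every time shift of an edge of $\mathcal G$ that stays within $[t_0,t]$ is an edge of $\mathcal G$.

Let $V$ be the set of *present* nodes, at time $t$, and $H$ the set of *past* nodes, at times $t-\gamma,\dots,t-1$. We use the same letter $X$ for a series and its present node, and write $\lambda(u)$ for the series of a node $u$. We write $R+X$ and $R-X$ for adding and removing one element. The *family* of $u$ is $Fa(u)=Pa(u)+u$, and $An(K)$ is the set of ancestors of $K$, including $K$. A set $R$ with $H\subseteq R\subseteq H\cup V$ is *ancestral* if it contains the parents of its present nodes.

**Definition 1 (SCG).** The SCG has the series as vertices, and an edge $Z\to X$ if and only if some node of $Z$ is a parent of some node of $X$.

Let $P_X$ be the parent set of $X$ in the SCG, which contains $X$ if $X$ has a self-loop. Put $d_X=|P_X|$ and $m=\sum_Xd_X$. An FT-DAG is *compatible* with the SCG exactly when
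$$\lambda(Pa(X))=P_X\qquad\text{for all }X\in V.\tag{1}$$

The target of discovery is the maximally oriented partially directed graph (FT-MPDAG). It has the skeleton of $\mathcal G$ and the orientations forced by time, the SCG and the Markov equivalence class. That class is determined by the skeleton and the unshielded colliders (Verma and Pearl, 1990).

**Definition 2 (Twins).** Distinct series $X,Y$ are *twins* if $P_X=P_Y\supseteq\{X,Y\}$. The *class* $C_X$ consists of $X$ and its twins.

The classes partition the series. An instantaneous relation is *$s$-orientable* if no compatible FT-DAG leaves it as an undirected edge of the FT-MPDAG. Theorem 1 of Loranchet and Assaad (2026) states that the relation between $X$ and $Y$ fails to be $s$-orientable exactly when they are twins.

A *test* is a triple $(A,A',S)$ of disjoint node sets. As usual, an oracle answers whether $S$ d-separates $A$ and $A'$ in $\mathcal G$. It is a *transition test* if $A\subseteq V$ and $H\subseteq A'\cup S\subseteq H\cup V$. Such a test concerns only the conditional law of the present given the past.

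**Definition 3 (Cost of discovery).** Given the SCG and $\gamma$, let $Q$ be the least number such that some deterministic adaptive algorithm finds the FT-MPDAG of every compatible FT-DAG with at most $Q$ transition tests. Define $Q^*\le Q$ in the same way with arbitrary tests.

Our bounds are expressed through
$$\Phi=\sum_X d_X\,2^{|C_X|-1}\ \ge m .$$
We write $\Phi_C$ for the part of this sum over a class $C$, and $\tau$ for the largest class size. We let $\beta$ be one plus the largest number of bidirected edges $X\rightleftarrows Y$, $Y\ne X$, at a vertex $X$. Thus $\tau\le\beta\le n$.

We use two further standard results.

- The *moral graph* on $An(K)$ joins two nodes if both lie in $Fa(v)$ for some $v\in An(K)$. A set $S$ d-separates $A$ and $A'$ if and only if it separates them in the moral graph on $An(A\cup A'\cup S)$ (Lauritzen et al., 1990).
- An edge $X\to Y$ is *covered* if $Pa(Y)=Pa(X)+X$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).

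## 3 Main results

Assumptions 1–3 hold throughout. We first describe what a transition test detects. For $H\subseteq K\subseteq H\cup V$, a *$K$-chain* is a sequence $v_0,\dots,v_r$ such that $v_0\in V$, the interior nodes lie in $V\setminus K$, and any two consecutive nodes lie in $Fa(v)$ for some $v\in V\cap An(K)$.

**Lemma 1.** *A transition test $(A,A',S)$ reports dependence if and only if there is an $(A\cup A'\cup S)$-chain from $A$ to $A'$.*

*Proof.* Such a chain is a walk in the moral graph that avoids $S$. Conversely, take a shortest path from $A$ to $A'$ in the moral graph that avoids $S$. Its interior avoids $A\cup A'\cup S$, which contains $H$. A family containing a present node is the family of a present node, so it lies in $H\cup V$. By induction along the path, the path is a chain. ∎

For $H\subseteq R\subseteq H\cup V$ and $X\in V\setminus R$, let $M(X;R)$ be the set of nodes of $R$ reached from $X$ by $(R+X)$-chains. By Lemma 1, for $A'\subseteq R$,
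$$X\perp\!\!\!\perp A'\mid R\setminus A'\iff A'\cap M(X;R)=\emptyset .\tag{2}$$
We say that $X$ *fits* $R$ if $\lambda(M(X;R))\subseteq P_X$. By (2), one test decides this. Three facts follow by inspecting the families that a chain can use.

- **(F1)** If $R$ contains $Pa(X)$ and no descendant of $X$, then $M(X;R)=Pa(X)$, so $X$ fits $R$.
- **(F2)** If $R$ is ancestral, then $M(X;R)$ consists of the nodes of $R$ with a directed path to $X$ whose other nodes are outside $R$.
- **(F3)** If $R+X$ is ancestral, then $M(X;R)+X$ is the union of the families of $X$ and of its children in $R$.

A *block order* is an ordered partition $B_1,B_2,\dots$ of $V$ in which each block lies within a class and each $H\cup B_1\cup\dots\cup B_i$ is ancestral. The next lemma reduces discovery to finding one.

**Lemma 2.** *Given a block order, $(\gamma+1)\Phi$ transition tests determine the FT-MPDAG.*

*Proof.* Let $B$ be a block and $R$ the union of $H$ and the earlier blocks. Let $X\in B$ and $T\subseteq B-X$. Since $R$ and $R\cup B$ are ancestral, an $(R\cup T+X)$-chain from $X$ uses only families of nodes of $B$. By (1) and Definition 2, every node $a\ne X$ of these families has $\lambda(a)\in P_X$. There are at most $(\gamma+1)d_X$ nodes with this property in $H\cup V$, so that many tests determine $M(X;R\cup T)$. Doing this for all $X$ and $T$ costs at most $(\gamma+1)\Phi$.

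Consider a topological order of $H\cup V$ that starts with $H$ and refines the block order. Suppose $a$ precedes $X\in V$ and is not adjacent to it. If $T$ is the set of predecessors of $X$ in its block, then $a\notin M(X;R\cup T)$ by (F1). So we have found a separating set for every nonadjacent pair in $H\cup V$ that meets $V$. Adjacent pairs have none. By stationarity, the skeleton is known.

Finally, consider an unshielded triple with middle node $c$. If an endpoint is later in time than $c$, it is not a collider. If both are earlier, it is one. Otherwise, shift the triple so that $c\in V$. One endpoint is then in $V$, so a separating set for the endpoints is known, and $c$ is a collider exactly when it lies outside that set. ∎

To find a block order we do not need to tell the lags apart. Merge the past nodes of each series $Z$ into a single parentless node $Z^-$, keeping their edges into $V$. The resulting DAG $\bar{\mathcal G}$ is the extended summary graph of Assaad et al. (2022), and it satisfies (1). A past node can only be the last node of a chain. So a transition test that never splits the past of a series has the same answer in $\mathcal G$ and $\bar{\mathcal G}$.

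In Lemmas 3–5 we therefore take $H$ to be the set of merged nodes. Lemma 1 and (F1)–(F3) hold for any DAG on $H\cup V$ with no edge into $H$.

Our first procedure grows an ancestral set, as in Shiragur et al. (2024). It picks the next node by minimizing a number, as Chen et al. (2019) do with conditional variances. Here the number is the in-degree in the SCG.

**Lemma 3.** *Suppose that (a) every series has a self-loop, or (b) no two series have the same parent set. Then $3\Phi$ transition tests find a block order. If both conditions hold, $m$ tests suffice.*

*Proof.* Start with the parentless series as singleton blocks. Let $R$ be their union with $H$, and mark all other present nodes. While some present node is outside $R$, take a marked $X\notin R$ with smallest $d_X$ and test whether it fits $R$.

- If it does not, unmark $X$.
- If it does, put $D=C_X\setminus R$ and compute, as explained below,
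$$B=\{U\in D:\ \text{every present ancestor of }U\text{ lies in }R\cup D\}.$$
Append the block $B$, add it to $R$, and mark the SCG children of its members.

The set $R$ stays ancestral. Call $U\in V\setminus R$ a *source* if $Pa(U)\subseteq R$. Every source is marked: it was marked initially or when its last parent entered $R$, and by (F1) it cannot be unmarked afterwards.

*The block is nonempty.* Suppose $X$ fits $R$, and let $U$ be a source that is an ancestor of $X$, possibly $X$ itself. By (F2), $Pa(U)\subseteq M(X;R)$, so $P_U\subseteq P_X$ by (1). Since $U$ is marked, $d_U\ge d_X$. Hence $P_U=P_X$. Under (a) or (b) this forces $U\in C_X$, so $U\in B$. In particular, if $|D|=1$ then $B=D$ and no further test is needed.

*Computing the block when $|D|\ge2$.* Here (a) holds, so $Z^-\to Z$ for every $Z$. This gives:

> $(\ast)$ If $Y$ fits $R'$, then every node $z$ reached from $Y$ by an $(R'+Y)$-chain has $\lambda(z)\in P_Y$.

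Indeed, this is clear if $z\in R'+Y$, and otherwise the chain extends to $z^-$.

Write $P=P_X$. We claim that $U\in D$ belongs to $B$ if and only if

1. $U$ fits $R$, and
2. every $Y\in P\setminus R$ with $P_Y\subsetneq P$ that fits $R\cup T$ for some $T\subseteq D$ also does so for some $T\subseteq D$ containing $U$.

Let $U\in B$. By (F2), $M(U;R)$ consists of parents of nodes of $B$, which gives condition 1. Suppose that $Y$, as in condition 2, fits $R\cup T$. Consider an $(R\cup T\cup B+Y)$-chain from $Y$. Each family that it uses contains a node outside the ancestral set $R\cup B$, and so is the family of an ancestor of $T+Y$. The chain is therefore also an $(R\cup T+Y)$-chain. By $(\ast)$, $Y$ fits $R\cup T\cup B$, which gives condition 2.

Conversely, let $U\in D\setminus B$ fit $R$. Let $Y$ be a topologically first present ancestor of $U$ outside $R\cup D$. Its parents lie in $R\cup B$, so $Y$ fits $R\cup B$ by (F1). A directed path from $Y$ to $U$ avoids $R$. Read backwards, it is an $(R+U)$-chain, which extends to any parent of $Y$. By $(\ast)$, $Y\in P$ and $P_Y\subseteq P$. The inclusion is strict because $Y\notin C_X$.

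Now let $T\subseteq D$ contain $U$. Follow the directed path from $Y$ to its first node $U'$ in $T$. Replace $U'$ by one of its parents $z$ with $\lambda(z)\in P\setminus P_Y$, which exists by (1). The result is an $(R\cup T+Y)$-chain from $Y$ to $z$. By $(\ast)$, $Y$ does not fit $R\cup T$. So condition 2 fails, and the claim is proved.

*Cost.* If $X$ fails the test of the main loop, it has a parent outside $R$. It is not selected again until a member of $P_X-X$ enters $R$. So failures can be charged to distinct non-loop SCG edges. Each success places at least one series that has a parent. The main loop thus uses at most $2m$ tests. Under (a) it uses at most $m$, since successes can be charged to self-loops.

Under (b) there is no other test. Under (a), consider a class $C$ of size $k\ge2$ and in-degree $d$. Computing $B$ with $|D|=j$ costs at most $j+(d-k)2^j\le d2^j$ tests, and $j$ decreases each time. The total for $C$ is at most $d2^{k+1}\le2\Phi_C$. ∎

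For example, let $P_Z=\{Z\}$, $P_X=\{X,Y\}$ and $P_Y=\{X,Y,Z\}$. The procedure places $Z$ and then tests $X\perp\!\!\!\perp\{Z^-,Z\}\mid X^-,Y^-$. This holds exactly when there is no instantaneous edge $Y\to X$.

In a general SCG, series can share their parent set without being twins, and a node that fits need not have a source in its class. We then work from the other end, removing nodes that can be made sinks, as in Mokhtarian et al. (2021). Their removability check runs over all subsets of a Markov boundary. The SCG lets us run over subsets of twins only.

Let $\mathcal D$ be a DAG on $H\cup V$ that has no edge into $H$ and satisfies (1). Let $R$ be ancestral in $\mathcal D$, let $X\in R\cap V$ fit $R-X$, and put $F=M(X;R-X)+X$. For every $T\subseteq(F\cap C_X)-X$ and every present node $Y$ of $F_T=F\setminus T$, define the *probes* of $Y$ as follows.

- If $Y\in C_X$, the probes are all nodes of $F_T-Y$.
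- If $Y\notin C_X$, there are at most two. One is any node $a\in F_T-Y$ with $\lambda(a)\notin P_Y$, if such a node exists. The other is $X^-$, if $X\in P_Y$.

We *accept* $X$ if, for all such $T$ and $Y$, every probe of $Y$ lies in $M(Y;H\cup F_T-Y)$.

**Lemma 4.** *If $X$ has no child in $R$, it is accepted. If $X$ is accepted, then its children in $R$ are its twins. Moreover, the edges from $X$ to them can be reversed one at a time, each being covered when reversed, after which $Pa(X)=F-X$.*

*Proof.* Suppose $X$ has no child in $R$. Then $F=Fa(X)$, and $X\in F_T$ for each $T$, so any two nodes of $F_T$ are joined through this family. For a probe $X^-$ of $Y$, we have $X\in P_Y$ while $Y$ is not a child of $X$, so $X^-\to Y$ by (1). Hence $X$ is accepted.

Now suppose $X$ is accepted. Fix a topological order of $\mathcal D$. Let $Y_1,\dots,Y_r$ be the children of $X$ in $R$, in that order, and let $Y_0=X$. By (F3), $F=\bigcup_jFa(Y_j)$. Since $X$ fits, $\lambda(F-X)=P_X$. So each $Y_j$ with $j\ge1$ is in $P_X$ without being a parent of $X$, and (1) gives
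$$Y_j^-\to X\qquad(1\le j\le r).\tag{3}$$

Put $F_i=F\setminus\{Y_{i+1},\dots,Y_r\}$. We show by downward induction on $i=r,\dots,0$ that $Y_i\in C_X$ and $Fa(Y_i)=F_i$. By the induction hypothesis, $F_i$ is one of the sets $F_T$.

First, $F_i=\bigcup_{j\le i}Fa(Y_j)$. This is known for $i=r$, and the inclusion $\supseteq$ always holds. For $i<r$ we have $F_i=Pa(Y_{i+1})$, so none of $Y_{i+1},\dots,Y_r$ is an ancestor of $F_i$. An $(H\cup F_i)$-chain from $X$ therefore starts in one of $Fa(Y_0),\dots,Fa(Y_i)$. These lie in $F_i$, so the chain ends after one step. Every node of $F_i-X$ is a probe of $X$, which gives the inclusion $\subseteq$.

It follows that $Y_i$ is the last node of $F_i$ and has its parents there. By (F1), all probes of $Y_i$ in $F_i$ are parents of $Y_i$.

Suppose that $Y_i\notin C_X$, so $i\ge1$. A probe of the first kind cannot be a parent, so none exists, and $P_{Y_i}=\lambda(F_i-Y_i)$. By (3), this set equals $\lambda(F)=P_X+X$. The probe $X^-$ is a parent of $Y_i$, so $X^-\in F$ and $X\in P_X$. Hence $P_{Y_i}=P_X\supseteq\{X,Y_i\}$, a contradiction. Thus $Y_i\in C_X$, and its probes give $Fa(Y_i)=F_i$. This completes the induction.

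We have shown that $Pa(Y_i)=Pa(X)\cup\{X,Y_1,\dots,Y_{i-1}\}$ for $i\ge1$. So $X\to Y_1,\dots,X\to Y_r$ can be reversed in this order, and each is covered at its turn. ∎

**Lemma 5.** *For every SCG, $8\beta\tau\Phi$ transition tests find a block order.*

*Proof.* Reversing a covered edge $X\to Y$ between twins preserves all test answers. It also preserves (1). Indeed, $X,Y\in P_X$ and neither is a parent of $X$, so $X^-$ and $Y^-$ are parents of $X$, and hence of $Y$.

Start with $R=H\cup V$ and mark every $X$ with $d_X\ge1$. While a marked $X\in R$ exists, test whether it fits $R-X$.

- If it does not fit, unmark it until one of its SCG children leaves $R$.
- If it fits but is not accepted, unmark it until some $Y$ with $X\rightleftarrows Y$ leaves $R$.
- If it is accepted, record $F-X$ as its parent set and remove it from $R$.

By Lemma 4, the following invariant is maintained. There is a DAG $\mathcal D$, obtained from $\bar{\mathcal G}$ by covered reversals between twins, in which $R$ is ancestral and all recorded parent sets are correct.

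When $X$ is unmarked, it has a child $Y\in R$ in $\mathcal D$, by (F1) and Lemma 4. If $X$ fits, then $Y\in P_X$ by (F3), so $X\rightleftarrows Y$. Only edges out of the node being removed are ever reversed. Hence $X\to Y$ persists while $X\in R$, and $X$ is marked again no later than when $Y$ leaves.

So every $X\in R\cap V$ with $d_X\ge1$ and no child in $R$ is marked. The procedure therefore stops only when all present nodes left in $R$ are parentless. At that point $\mathcal D$ is known.

There are at most $2m$ tests of fit, since each marking is either initial or caused by a distinct SCG edge. Each $X$ is found to fit at most $\beta$ times. With $k=|C_X|$, computing $F$ and checking the probes then costs at most
$$2d_X+2^{k-1}(2kd_X+2d_X)\le6\tau d_X2^{k-1}$$
tests. The total is at most $2m+6\beta\tau\Phi\le8\beta\tau\Phi$.

It remains to extract a block order that is valid for $\bar{\mathcal G}$ itself. Define $h$ on $V$ by the following recursion in $\mathcal D$:
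$$h(X)=\max\Big(\{0\}\cup\{h(U)+\mathbf 1[U\notin C_X]:U\in Pa(X)\cap V\}\Big).$$
If $X\to Y$ is a covered edge between twins, then $h(X)=h(Y)$, and the same function solves the recursion after the reversal. So $h$ also solves the recursion in $\bar{\mathcal G}$. There, each present parent of $X$ either has a smaller value of $h$ or is a twin with the same value. The nonempty sets $\{X\in C:h(X)=j\}$, over all classes $C$ and sorted by $j$, form a block order. ∎

For the lower bound we hide one missing edge, a device also used by Zhang et al. (2024) and Franquesa Monés et al. (2026). Here the construction must preserve both stationarity and the SCG.

Let $\pi$ be a choice of linear order on each class. Let $\mathcal G_\pi$ realize every SCG edge at every lag $1,\dots,\gamma$. Its instantaneous edges join each pair of twins in the direction of $\pi$. All the graphs $\mathcal G_\pi$ are compatible with the SCG and have the same skeleton. An instantaneous parent of a node is adjacent to all its other parents, so they also have the same unshielded colliders. We call their common answers to tests the *baseline*.

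An *alternative* is a triple $(X,T,a)$ with $T\subseteq C_X-X$, $a\in H$ and $\lambda(a)\in P_X$, where $H$ is again the unmerged past. There are $\gamma\Phi$ alternatives. For each $(X,T)$, fix a $\pi$ in which the predecessors of $X$ are exactly $T$. The graph of the alternative is $\mathcal G_\pi$ with $a\to X$ and all its time shifts deleted. It is compatible with the SCG if $\gamma\ge2$ or $\lambda(a)\in T$.

A test *detects* an alternative if its answer there differs from the baseline. Deleting edges preserves d-separations, so the answer must then change from dependence to independence. Every alternative has a skeleton different from that of $\mathcal G_\pi$. Hence a correct algorithm, run on the baseline, must detect every compatible alternative.

**Lemma 6.** *A transition test detects at most one alternative.*

*Proof.* In $\mathcal G_\pi$, a chain stays within one class until its last step. So the baseline answer to $(A,A',S)$ is dependence exactly when some node of $A$ is adjacent to some node of $A'$.

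If the test detects $(X,T,a)$, then $(X,a)$ must be the only adjacent pair in $A\times A'$. This determines $X$ and $a$. Every $U\in T$ is in $S$, since otherwise $a\to U\to X$ is open. No twin $U$ after $X$ is in $S$, since otherwise $a\to U\leftarrow X$ is open. Hence $T=S\cap C_X$. ∎

The lemmas combine into our main result.

**Theorem 1 (Cost of discovery from an SCG).** *Under Assumptions 1–3, for every SCG and every $\gamma\ge2$,*
$$\gamma\Phi\ \le\ Q\ \le\ (\gamma+9\beta\tau)\,\Phi .$$
*In particular, $Q/\gamma\to\Phi$ as $\gamma\to\infty$. If every series has a self-loop, or if no two series have the same parent set, then*
$$\gamma\Phi\ \le\ Q\ \le\ (\gamma+4)\,\Phi .$$
*The upper bounds also hold for $\gamma=1$.*

*Proof.* For $\gamma\ge2$ all $\gamma\Phi$ alternatives are compatible, so Lemma 6 gives the lower bound. Lemma 2, combined with Lemma 5 or Lemma 3, gives the upper bounds. ∎

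The sharper form covers almost all SCGs. Two given series have the same parent set in a fraction $2^{-n}$ of the SCGs on $n$ vertices, so a fraction at most $\binom n22^{-n}$ is left out.

One might hope to escape the exponential factor with tests that spread over many time slices or leave part of the past unconditioned. This is not possible.

**Proposition 1 (Arbitrary tests).** *For every SCG and $\gamma\ge1$,*
$$Q^*\ge(\gamma-1)m\qquad\text{and}\qquad Q^*\ge\tau(2^{\tau-1}-2).$$
*If $\gamma\ge2$, then also $Q^*\ge\gamma\Phi_C/4$ for every class $C$.*

*Proof.* Choosing a nonempty set of positive lags for each SCG edge gives $(2^\gamma-1)^m$ compatible skeletons. Each test returns one bit, so $Q^*\ge(\gamma-1)m$. This also gives the last bound when $|C|\le2$, since then $\Phi_C\le2m$. The second bound is trivial for $\tau\le2$.

Let $C$ have size $k\ge3$ and in-degree $d$. Consider the alternatives with $X\in C$ and $\emptyset\ne T\subsetneq C-X$. We show that an arbitrary test $(A,A',S)$ detects such alternatives for at most one pair $(X,T)$, and for at most two nodes $a$.

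Suppose it detects $(X,T,a)$, whose graph $\mathcal G'$ is obtained from $\mathcal G_\pi$. Each deleted edge is bypassed by a directed path through a node of $T$. So $N=An(A\cup A'\cup S)$ is the same in both graphs, and their moral graphs on $N$ must differ. Use subscripts for time, and let $s$ be the last time at which $C_s$ meets $N$.

Only the families of copies of $X$ have changed. If $N$ contains a twin that follows $X$ in the same time slice, the unchanged family of that twin contains the old family of $X$. This happens at every time before $s$, because those slices of $C$ lie entirely in $N$. The moral graphs can therefore differ only if $N\cap C_s=T_s+X_s$.

The old parents of $X_s$ form the family of the last node of $T_s$. So the moral graphs differ only in the edge between $X_s$ and the corresponding shift $a'$ of $a$. Every path from $A$ to $A'$ avoiding $S$ in the moral graph of $\mathcal G_\pi$ uses this edge, and at least one such path exists. Hence $X_s\notin S$. Also $T_s\subseteq S$, since otherwise the edge could be bypassed. Thus $T_s=S\cap C_s$.

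Let $N_0$ be the set of ancestors of $A\cup A'\cup S$ after all instantaneous edges of $\mathcal G_\pi$ are removed. It does not depend on $\pi$. Twins in a time slice share their lagged parents, so $N$ consists of $N_0$ and the instantaneous parents of its nodes. Therefore $s$ is the last time at which $C_s$ meets $N_0$, and $X_s$ is the only node of $(N_0\cap C_s)\setminus S$.

The test thus determines $(X,T)$, and with it $\pi$. Fix one path from $A$ to $A'$ avoiding $S$ in the moral graph of $\mathcal G_\pi$. It has at most two edges at $X_s$, which leaves at most two choices of $a$.

There are $k(2^{k-1}-2)$ pairs $(X,T)$. Each has a compatible alternative, obtained by taking $\lambda(a)\in T$, and this gives the second bound. For $\gamma\ge2$ each has $\gamma d$ compatible alternatives, so
$$Q^*\ge\tfrac12\gamma dk(2^{k-1}-2)\ge\gamma\Phi_C/4.\qquad∎$$

## 4 Implications on Causal Discovery Algorithms

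The bounds identify the SCGs for which discovery is tractable, and they tie tractability to orientability.

**Proposition 2 (Tractable SCGs).** *Fix $\gamma\ge1$. Over any family of SCGs, $Q$ is bounded by a polynomial in $n$ if and only if $\tau=O(\log n)$. The same holds for $Q^*$.*

*Proof.* Theorem 1 and Proposition 1 give $\tau(2^{\tau-1}-2)\le Q^*\le Q\le(\gamma+9n^2)n^22^{\tau-1}$. ∎

Much of the literature counts only *pairwise* tests, in which $A$ and $A'$ are single nodes. By (2), each of our tests can be replaced by at most $p=n(\gamma+1)$ pairwise ones. The cost is then still $2^\tau$ times a fixed polynomial in $p$. In the most favorable case we can say more.

**Proposition 3 (Fully $s$-orientable SCGs).** *If all instantaneous relations are $s$-orientable, then $Q\le(\gamma+9\beta)m$. If in addition every series has a self-loop, then*
$$(\gamma-1)m\ \le\ Q^*\ \le\ Q\ \le\ (\gamma+2)m,$$
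*and $O(\gamma n^2)$ pairwise tests suffice.*

*Proof.* There are no twins, so $\tau=1$ and $\Phi=m$, and Theorem 1 gives the first bound. With all self-loops, both conditions of Lemma 3 hold. Lemmas 2 and 3 and Proposition 1 then give the displayed bounds.

For pairwise tests, decide whether $X$ fits $R$ in Lemma 3 by testing the nodes $a\in R$ with $\lambda(a)\notin P_X$ one at a time, stopping at the first dependence. By (F2), a node of $R$ outside $M(X;R)$ stays outside it as $R$ grows, so it need not be retested. There are at most $np$ independent outcomes and at most $m$ dependent ones. The tests of Lemma 2 are already pairwise. ∎

These savings depend on reading each SCG edge as an assertion that an effect exists. Consider series $X^1,\dots,X^k$ and $I^1,\dots,I^k$, all with self-loops, with $X^i\rightleftarrows X^j$ for $i\ne j$ and $I^j\to X^j$ for each $j$. There are no twins, so $(\gamma+2)(k^2+2k)$ tests suffice.

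Deleting the $k$ edges $I^j\to X^j$ makes all the $X^j$ twins, and then at least $k(2^{k-1}-2)$ tests are necessary. A sparser SCG can therefore be exponentially harder. Moreover, suppose a method uses the first SCG only to forbid edges, and so is correct for all its subgraphs. Then it needs exponentially many tests in the worst case. This applies to the adjacency search of tPC.

## 5 Discussion

Twins are the only obstruction to guaranteed orientation, and we have shown that large classes of twins are the only obstruction to efficient discovery. High degrees, long cycles and bidirected edges between non-twins have at most polynomial cost. Since $\Phi$ depends only on the SCG, the testing budget is known before any data are collected.

Some gaps remain. For SCGs that satisfy neither condition of Lemma 3, we do not know whether the factor $\beta\tau$ in the additive term can be replaced by a constant. For $\gamma=1$ we obtain the dichotomy of Proposition 2 but not the sharp formula. For arbitrary tests, Proposition 1 matches the cost of each class up to a constant when $\gamma\ge2$, but we do not claim that these costs add across classes.

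The results count oracle tests. Transition tests condition on large sets, so few tests need not mean few samples. The algorithms also rely on the SCG being exact, and an asserted edge that is absent from the FT-DAG can lead to a wrong order. Finite-sample guarantees, tolerance to a few wrong SCG edges, and hidden confounding are natural next questions.
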